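# Robust Nash equilibria in games with bilinear interactions: An elementary proof of existence and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimura, Hayashi and Fukushima proved that an $N$-person game with uncertain data has exactly one robust Nash equilibrium under certain conditions. The strategy sets are compact and convex, the uncertainty sets are compact, and the errors in the opponents' strategies are additive. Each cost is continuous and consists of a convex own term and bilinear interaction terms, subject to a strong convexity or strict monotonicity condition. We give an elementary proof of this theorem under the same hypotheses. We first replace the game by a symmetric zero-sum game with a strictly convex cost. Existence and uniqueness then both follow from the uniqueness of best replies in that game. No fixed point theorem, minimax theorem or result on variational inequalities is invoked.

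## 1 Introduction

When the data of a game are known only to lie in given sets, each player may protect himself by minimizing his worst possible cost. The resulting equilibria are called robust Nash equilibria. They were introduced, for costs linear in a player's own strategy, by Aghassi and Bertsimas [1] and by Hayashi, Yamashita and Fukushima [8]. Nishimura, Hayashi and Fukushima [11] treated $N$ players with nonlinear costs. Their main result [11, Theorem 4.3] gives existence and uniqueness for bilinear interactions, under the compactness, convexity and monotonicity assumptions recalled in Section 2.

The proof in [11] has two independent parts. Existence rests on a continuity theorem for maxima over set-valued mappings and on the equilibrium theorem for convex games, hence on a fixed point theorem. Uniqueness extends the method of Rosen [13]: the game is rewritten as a generalized variational inequality, whose mapping is computed by subdifferential calculus and shown to be strictly monotone. One could instead obtain existence from the theory of maximal monotone operators, but this again leaves the work to a general existence theorem.

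In this paper, we replace both parts by one short argument. Under the hypotheses of [11, Theorem 4.3], the antisymmetric part of the Nikaidô–Isoda function [10] is strictly convex in its first variable and still characterizes the equilibria. The theorem then follows in a few lines, and the worst cost functions are never differentiated. Apart from elementary calculus and compactness, we use only that a finite convex function on $\Re^n$ is continuous and has a subgradient at every point [12, Corollary 10.1.1 and Theorem 23.4].

The devices we use have precedents. The closest is the selfdual variational principle of Ghoussoub [6, 7]. He absorbs the symmetric part of a linear operator into a convex function and minimizes a functional whose least value is zero; our function $V$ in Section 4 is of this kind. Bemporad and Tatarenko [2] use a similar splitting for monotone games. Flåm and Ruszczyński [4] study games whose Nikaidô–Isoda function is itself convex-concave, and Ghosh [5] uses the Nash gap to analyze best-response dynamics in smooth monotone games with bilinear interactions. Our Lemma 3.2 is an instance of the auxiliary problem principle (see [3]). The perturbation in Section 4 is adapted from a classical proof of the convex-concave minimax theorem (see Karlin [9]). Our contribution is to show that these ideas cover both alternatives of the theorem in [11] and give a complete elementary proof of it. No result of [1]–[11] is assumed.

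Section 2 recalls the model and the assumptions. Section 3 constructs the zero-sum game, and Section 4 proves the theorem. Section 5 comments on the scope of the argument.

We write $\|\cdot\|$ for the Euclidean norm and $\lambda_{\min}$ for the least eigenvalue of a symmetric matrix. For a convex function $g$, the set $\partial g(x)$ consists of the vectors $\xi$ with $g(y)\ge g(x)+\xi^\top(y-x)$ for all $y$. We call $g$ strongly convex with modulus $\gamma$ if $g-\frac{\gamma}{2}\|\cdot\|^2$ is convex.

## 2 Robust Nash equilibrium

Player $i\in\mathcal I:=\{1,\dots,N\}$ selects $x^i\in S_i\subseteq\Re^{m_i}$. Put $x:=(x^i)_{i\in\mathcal I}$, $x^{-i}:=(x^j)_{j\ne i}$ and $S:=\prod_i S_i$. His cost $f_i^{u^i}(x^i,\hat x^{-i})$ depends on an unknown parameter $u^i\in U_i\subseteq\Re^{\nu_i}$ and on an unknown perturbation $\hat x^{-i}\in X_i(x^{-i})$ of the opponents' strategies. His worst cost is therefore

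$$
\tilde f_i(x^i,x^{-i}):=\sup\{f_i^{u^i}(x^i,\hat x^{-i})\mid u^i\in U_i,\ \hat x^{-i}\in X_i(x^{-i})\}.
$$

**Definition 2.1.** *A point $x\in S$ is a robust Nash equilibrium if $x^i$ minimizes $\tilde f_i(\cdot,x^{-i})$ over $S_i$ for every $i\in\mathcal I$.*

The following are Assumptions 1 and 2 of [11]. Conditions involving $i$ are imposed on every player.

**Assumption 1.**

(a) $f_i^{u^i}(x^i,x^{-i})$ is jointly continuous in $(x^i,x^{-i},u^i)$.

(b) $X_i$ is a continuous set-valued mapping with nonempty compact values on $\prod_{j\neq i}S_j$.

(c) $U_i$ is a nonempty compact set.

(d) $S_i$ is a nonempty compact convex set, on which every $f_i^{u^i}(\cdot,x^{-i})$ is convex.

**Assumption 2.**

(a) $X_i(x^{-i})=x^{-i}+D_i$, where $D_i$ is nonempty and compact.

(b) There are convex functions $g_i^{u^i}:\Re^{m_i}\to\Re$ and matrices $A_{ij}$ such that
$$
f_i^{u^i}(x^i,x^{-i})=g_i^{u^i}(x^i)+\sum_{j\ne i}(x^i)^\top A_{ij}x^j .
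$$

(c) Let $A_0$ have off-diagonal blocks $A_{ij}$ and zero diagonal blocks, and put $\overline A_0:=(A_0+A_0^\top)/2$. At least one of the following holds.

- (c-i) All the functions $g_i^{u^i}$, $u^i\in U_i$, are strongly convex with modulus $\gamma>-\lambda_{\min}(\overline A_0)$.
- (c-ii) Each $U_i$ is a singleton $\{u^i\}$, and $\mathcal F(x):=\prod_i\partial_i f_i^{u^i}(x^i,x^{-i})$ is strictly monotone. Here $\partial_i$ is the subdifferential in $x^i$.

In (c-ii) we need strict monotonicity only on $S$. This means that $(x-y)^\top(\xi-\eta)>0$ for all distinct $x,y\in S$ and all $\xi\in\mathcal F(x)$, $\eta\in\mathcal F(y)$.

## 3 Reformulation as a symmetric zero-sum game

Let Assumptions 1 and 2 hold. By Assumption 2(a)(b),

$$
\tilde f_i(x^i,x^{-i})=h_i(x^i)+\sum_{j\ne i}(x^i)^\top A_{ij}x^j,
\qquad
h_i(x^i):=\max_{u^i\in U_i,\ \delta\in D_i}f_i^{u^i}(x^i,\delta). \tag{3.1}
$$

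The maximum is attained, by continuity and compactness. Thus $h_i$ is finite and convex on $\Re^{m_i}$, and hence continuous. Define

$$
h(x):=\sum_{i\in\mathcal I}h_i(x^i),\qquad \varphi(x):=h(x)+\tfrac12x^\top A_0x .
$$

Assumption 2(c) enters only through the next lemma.

**Lemma 3.1.** *Under Assumptions 1 and 2, $\varphi$ is strictly convex on $S$.*

*Proof.* For $u\in\prod_iU_i$, put $g^u(x):=\sum_i g_i^{u^i}(x^i)$ and $\varphi^u(x):=g^u(x)+\frac12x^\top A_0x$. By (3.1), $\varphi$ is an attained maximum of functions of the form $\varphi^u+(\text{linear function})$. An attained maximum of strictly convex functions is strictly convex: use a member that attains the maximum at the intermediate point. So it suffices to treat each $\varphi^u$.

Under (c-i), $\varphi^u$ is the sum of the convex function $g^u(x)-\frac\gamma2\|x\|^2$ and the positive definite form $\frac12x^\top(\overline A_0+\gamma I)x$.

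Under (c-ii), let $x,\,x+d\in S$ with $d\ne0$. For $t\in[0,1]$, choose $\xi_t\in\prod_i\partial g_i^{u^i}(x^i+td^i)$. For $a<b$, the definition of a subgradient gives

$$
(b-a)\,d^\top\xi_a\le g^u(x+bd)-g^u(x+ad)\le(b-a)\,d^\top\xi_b .
$$

So $d^\top\xi_t$ is nondecreasing, and summing over partitions shows that its integral is the increment of $g^u$. Hence

$$
\varphi^u(x+\tau d)-\varphi^u(x)=\int_0^\tau d^\top\big(\xi_t+A_0(x+td)\big)\,dt+\tau\,d^\top(\overline A_0-A_0)x .
$$

The same definition gives $\xi_t+A_0(x+td)\in\mathcal F(x+td)$. The integrand is therefore strictly increasing in $t$, and the right-hand side is strictly convex in $\tau\in[0,1]$. □

Next, consider the Nikaidô–Isoda function

$$
\Psi(x,y):=\sum_{i\in\mathcal I}\big[\tilde f_i(x^i,x^{-i})-\tilde f_i(y^i,x^{-i})\big]=h(x)-h(y)+(x-y)^\top A_0x
$$

and its antisymmetric part

$$
B(x,y):=\tfrac12\big[\Psi(x,y)-\Psi(y,x)\big]=\varphi(x)-\varphi(y)+\tfrac12x^\top(A_0-A_0^\top)y .
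$$

Their difference is

$$
\Psi(x,y)-B(x,y)=\tfrac12(x-y)^\top A_0(x-y). \tag{3.2}
$$

The function $B$ is continuous and satisfies $B(x,y)=-B(y,x)$, so it is the cost function of a symmetric zero-sum game on $S\times S$. By Lemma 3.1, it is strictly convex in $x$ and strictly concave in $y$.

**Lemma 3.2.** *Under Assumptions 1 and 2, a point $x\in S$ is a robust Nash equilibrium if and only if $B(x,y)\le0$ for all $y\in S$.*

*Proof.* Since $S$ is a product, $x$ is a robust Nash equilibrium if and only if $\Psi(x,\cdot)\le0$ on $S$. Let $p,q$ be the functions $\Psi(x,\cdot)$ and $B(x,\cdot)$, in either order. Both are concave on $S$ and vanish at $x$. If $p(x+d)>0$ for some $x+d\in S$, then (3.2) and concavity give

$$
q(x+td)\ge t\,p(x+d)-\tfrac12t^2\,|d^\top A_0d|>0
$$

for small $t>0$. Thus one function takes a positive value on $S$ exactly when the other does. □

## 4 Existence and uniqueness of the robust Nash equilibrium

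We can now prove [11, Theorem 4.3].

**Theorem 4.1.** *Under Assumptions 1 and 2, there is exactly one robust Nash equilibrium.*

*Proof.* For $x\in S$, put

$$
V(x):=\max_{y\in S}B(x,y)\ \ge\ B(x,x)=0 .
$$

By compactness and strict concavity, the maximum is attained at exactly one point, which we call the best reply to $x$. By Lemma 3.2, the robust Nash equilibria are the zeros of $V$.

*Uniqueness.* If $V(x)=V(x')=0$, then $B(x,x')=-B(x',x)\ge0$. So both $x$ and $x'$ are best replies to $x$, and $x=x'$.

*Existence.* As a supremum of continuous functions, $V$ is lower semicontinuous. It therefore attains its minimum $v$ at some $x\in S$. Let $y$ be the best reply to $x$, and for $0<t<1$ let $y_t$ be the best reply to $(1-t)x+ty$. By the minimality of $v$ and convexity,

$$
v\le B\big((1-t)x+ty,\;y_t\big)\le(1-t)B(x,y_t)+tB(y,y_t). \tag{4.1}
$$

Since $B(x,y_t)\le v$, it follows that

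$$
v\le B(y,y_t). \tag{4.2}
$$

Let $t\to0$ along a sequence for which $y_t$ converges to some $z\in S$. Then (4.1) gives $v\le B(x,z)$. Thus $z$ is the best reply to $x$, that is, $z=y$. Now (4.2) gives $v\le B(y,y)=0$, so $x$ is a zero of $V$. □

**Remark 4.2.** The argument cannot be applied to $\Psi$ as it stands, because $\Psi(\cdot,y)$ need not be convex. Take two players with $S_i=[0,1]$, no uncertainty, $g_i(x^i)=\frac12(x^i)^2$ and $A_{12}=A_{21}=\frac34$. Then (c-i) holds with $\gamma=1$. The Hessian of $\Psi(\cdot,y)$ has eigenvalues $\frac52$ and $-\frac12$, whereas that of $B(\cdot,y)$ has eigenvalues $\frac74$ and $\frac14$.

## 5 Concluding remarks

We have proved the existence and uniqueness theorem of [11], under its original assumptions, from convexity and compactness. The proof also identifies the equilibrium as the only minimizer of the convex function $V$ on $S$.

The singleton requirement in (c-ii) was not used, since Lemma 3.1 treats each parameter $u$ separately. Theorem 4.1 therefore remains true if Assumption 2(c) is replaced by the condition that $x\mapsto\prod_i\partial_if_i^{u^i}(x^i,x^{-i})$ be strictly monotone on $S$ for each $u\in\prod_iU_i$.

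Our argument does use the bilinear form of the interactions. We have not treated the separate result [11, Theorem 5.5], in which the interaction matrices are uncertain. Nor have we reproved existence under Assumption 1 alone [11, Theorem 3.2]. That statement contains Brouwer's theorem. Indeed, let $T$ be a continuous self-map of a nonempty compact convex set $C$, extended to the whole space by projection onto $C$. The equilibria of the game on $C\times C$ with costs $\|x^1-x^2\|^2$ and $\|x^2-T(x^1)\|^2$ are the pairs $(z,z)$ with $T(z)=z$. The original proof of Theorem 4.1 passes through this general statement, and the proof above shows that it can be avoided.

## References

[1] M. Aghassi and D. Bertsimas, *Robust game theory*, Mathematical Programming, 107 (2006), pp. 231–273.

[2] A. Bemporad and T. Tatarenko, *Learning parametric monotone games*, arXiv:2609.02494, 2026.

[3] G. Bigi and M. Passacantando, *Auxiliary problem principles for equilibria*, Optimization, 66 (2017).

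[4] S. D. Flåm and A. Ruszczyński, *Noncooperative convex games: Computing equilibrium by partial regularization*, IIASA Working Paper WP-94-042, 1994.

[5] A. Ghosh, *Continuous best-response dynamics in concave games*, arXiv:2612.39751, 2026.

[6] N. Ghoussoub, *Anti-selfdual Lagrangians: Variational resolutions of non self-adjoint equations and dissipative evolutions*, arXiv:math/0503571, 2005.

[7] ——, *Maximal monotone operators are selfdual vector fields and vice-versa*, arXiv:math/0610494, 2006.

[8] S. Hayashi, N. Yamashita, and M. Fukushima, *Robust Nash equilibria and second-order cone complementarity problems*, Journal of Nonlinear and Convex Analysis, 6 (2005), pp. 283–296.

[9] S. Karlin, *Mathematical Methods and Theory in Games, Programming, and Economics*, Addison-Wesley, 1959.

[10] H. Nikaidô and K. Isoda, *Note on non-cooperative convex games*, Pacific Journal of Mathematics, 5 (1955), pp. 807–815.

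[11] R. Nishimura, S. Hayashi, and M. Fukushima, *Robust Nash equilibria in N-person non-cooperative games: Uniqueness and reformulation*, Technical Report 2008-003, Department of Applied Mathematics and Physics, Kyoto University, 2008.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] J. B. Rosen, *Existence and uniqueness of equilibrium points for concave N-person games*, Econometrica, 33 (1965), pp. 520–534.
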